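# Exact Asymptotics for Estimation and Prediction with Competing Risks: Borrowing of Information under Hierarchical Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Sole, Lijoi and Prünster (2026) model cause-specific hazards as kernel mixtures of hierarchical completely random measures, and prove weak consistency for the law of the survival time. We determine exact rates and constants for each of the $D$ cause-specific hazards and for the prediction curves. We treat the Dykstra–Laud and Ornstein–Uhlenbeck kernels with fixed hyperparameters. The true hazards obey the shape constraint of the kernel and two integrability conditions. Errors are measured on compact intervals inside the follow-up where the hazards are positive, continuously differentiable and satisfy the constraint strictly. At scale $(\log n/n)^{1/3}$, the errors of all causes are multiples of one sawtooth function. As a result, the hierarchical prior divides the weighted squared error of independent priors with the same marginals by an explicit factor in $(1,D^{2/3}]$. For proportional hazards that are not all equal, and stability parameters with $\sigma\sigma_0<1/2$, it improves the rate itself: prediction curves converge faster than $n^{-1/3}$, against $(\log n/n)^{1/3}$ at best under independence. We also show that pointwise credible bands for a prediction curve cover the truth on a vanishing fraction of the times at which its slope is nonzero.

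## 1 Introduction

When failures have several possible causes, each cause accounts for only part of the sample. A dependent prior is meant to let the events of one type inform the hazards of the others. Del Sole et al. (2026) build such a prior from hierarchical completely random measures (hCRMs). They characterize its posterior given a latent partition, and introduce the *prediction curve*, the predictive probability of a cause as a function of the failure time. We study how accurate these inferences are, and how much of their accuracy is due to the hierarchy.

### 1.1 Frequentist results for mixture hazards

Kernel mixture hazards go back to Dykstra and Laud (1981), and their weak consistency was established by De Blasi et al. (2009). Theorem 4 of Del Sole et al. (2026) extends that result to the all-cause survival time under the generalized gamma hCRM. It gives no rate, and it does not address the individual causes or the prediction curves. Their Section 7.2 finds by simulation that the hierarchy outperforms independent priors, and leaves the explanation open.

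Rates are known for related priors on a single function. Salomond (2014) and Donnet et al. (2017) obtain the upper bound $(\log n/n)^{1/3}$ for Dirichlet mixtures on monotone densities and intensities. Castillo and van der Pas (2021) treat histogram and wavelet priors on a hazard. Borrowing of information has been quantified by Nguyen (2016) for hierarchical Dirichlet processes, and by Ghosh et al. (2025) for parametric hierarchies. We know of no earlier exact constants for mixture hazards, and of no rates for prediction curves.

### 1.2 Exact limits and borrowing of information

Under assumptions (A) and (B) of Section 2, we strengthen the conclusion of Theorem 4(a) and (c) of Del Sole et al. (2026) to an exact first-order description of the posterior, free of latent variables. We add local smoothness and an integrability condition, and impose the shape constraint on each cause. We do not require the hazards to vanish at the origin. The rectangular kernel and hyperpriors are not covered.

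The mechanism is simple. A posterior draw follows the truth by a staircase, and each step costs a multiple of $\log n$ in prior log-probability. Under the hierarchy, a step taken by all causes together costs, to first order, as much as a step of one marginal. The causes therefore jump together and can afford shorter steps.

Several ideas come from elsewhere. The balance between the number of steps and the squared error is that of high-resolution quantization (Bennett, 1948). Lower bounds based on small prior mass appear in Castillo (2008). Our localization adapts the energy comparison and differential inequalities of variational regularity theory (e.g. De Giorgi et al., 1989). The posterior variance is bounded through a leave-one-out identity of the kind used by Watanabe (2010), in the spirit of localization for Gibbs measures (Chatterjee, 2014).

### 1.3 Outline

Sections 2 and 3 specify the model and the priors. Section 4 gives the main theorem, and Section 5 compares dependent and independent priors. All proofs are in the Supplementary Material, whose items carry the prefix 'S'.

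## 2 Mixture hazards and prediction curves

The observations $X_i=(T_i,\Delta_i)$ are i.i.d. from $P_0$, with cause-specific hazards $h^0_1,\dots,h^0_D$. Independent right censoring is allowed and is coded by $\Delta_i=0$. Put $y(t)=P_0(T\ge t)$. Bold letters are vectors indexed by the cause, and $|\cdot|$ is their $\ell^1$ norm.

For fixed $\gamma>0$ and $\kappa\ge0$, the random hazards are
$$\tilde h_\delta(t)=\gamma\int_{[0,t]}e^{-\kappa(t-x)}\,\tilde\mu_\delta(dx),\qquad \delta=1,\dots,D .$$
The Dykstra–Laud kernel has $\kappa=0$, and the Ornstein–Uhlenbeck kernel has $\gamma=\sqrt{2\kappa}$. Set
$$\tilde g_\delta(t)=e^{\kappa t}\tilde h_\delta(t),\qquad \tilde p_\delta=\tilde h_\delta/|\tilde{\boldsymbol h}|,\qquad \tilde S(t)=\exp\Big(-\int_0^t|\tilde{\boldsymbol h}|\Big),$$
and define $g^0_\delta$ and $p^0_\delta$ in the same way from the truth. The prior is $\Pi$. The posterior $\Pi_n$ comes from the likelihood $\prod_i\tilde S(T_i)\prod_{i:\Delta_i\ne0}\tilde h_{\Delta_i}(T_i)$. With square brackets denoting expectations, the hazard estimates and prediction curves are
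$$\hat h_\delta(t)=\Pi_n[\tilde h_\delta(t)],\qquad p_n(\delta\mid t)=\frac{\Pi_n[\tilde h_\delta(t)\tilde S(t)]}{\Pi_n[\,|\tilde{\boldsymbol h}(t)|\,\tilde S(t)]}.\tag{1}$$

We make one global and one local assumption.

**(A)** Each $g^0_\delta$ is finite and non-decreasing on $(0,\infty)$. The variables $T$ and $1_{\{\Delta\ne0\}}\log^+h^0_\Delta(T)$ are $P_0$-integrable.

**(B)** On an open interval $U\subset(0,\infty)$, the function $y$ is positive and continuous, each $h^0_\delta$ is positive and continuously differentiable, and $m_\delta:=\kappa+(\log h^0_\delta)'>0$.

The monotonicity in (A) is the constraint satisfied by every realization of the prior. Uncensored Weibull hazards with shapes above one satisfy both assumptions with $U=(0,\infty)$.

## 3 Prior specification

Let $\tilde{\boldsymbol\mu}=\sum_j\boldsymbol s_j\delta_{x_j}$, where the pairs $(\boldsymbol s_j,x_j)$ form a Poisson process on $(0,\infty)^D\times(0,\infty)$ with intensity $\varrho(\boldsymbol s)\,d\boldsymbol s\,dx$. We call $|\boldsymbol s_j|$ the size of the atom at $x_j$.

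**Definition 1.** The prior is *regular with index* $\alpha\in[0,1)$ if the following hold.

- (R1) $\varrho>0$, $\int\varrho=\infty$ and $\int|\boldsymbol s|^2\varrho<\infty$.
- (R2) The image of $\varrho(\boldsymbol s)d\boldsymbol s$ under $\boldsymbol s\mapsto|\boldsymbol s|$ has density at most $Cv^{-1-\alpha}$ at every $v\le1/e$.
- (R3) For some $p\ge0$ and every $K>1$, there is $c_K>0$ such that $\varrho\ge c_Kv^{-D-\alpha}(\log 1/v)^{-p}$ on $[v/K,Kv]^D$ for every $v\le 1/e$.

In the generalized gamma hCRM, the root $\tilde\mu_0$ is a completely random measure with intensity $\theta\rho_0(ds)dx$. Given $\tilde\mu_0$, the $\tilde\mu_\delta$ are i.i.d. completely random measures with intensity $\rho(ds)\tilde\mu_0(dx)$. Here
$$\rho(ds)=\frac{s^{-1-\sigma}e^{-\beta s}}{\Gamma(1-\sigma)}ds,\qquad \rho_0(ds)=\frac{s^{-1-\sigma_0}e^{-\beta_0 s}}{\Gamma(1-\sigma_0)}ds,$$
with fixed $\theta,\beta,\beta_0>0$ and $\sigma,\sigma_0\in[0,1)$.

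**Proposition 2.** *For every $D\ge1$, the generalized gamma hCRM is regular with index $\alpha=\sigma\sigma_0$.*

The index does not depend on $D$. This is the source of the gains in Section 5.

## 4 Posterior asymptotics

### 4.1 General characterization

Define
$$\epsilon_n=\Big(\frac{\log n}{n}\Big)^{1/3},\qquad w_\delta=y\,h^0_\delta\,m_\delta^2,\qquad w=\sum_{\delta=1}^Dw_\delta,\qquad b=\Big(\frac{4(1-\alpha)}{w}\Big)^{1/3}.$$
Fix a compact interval $J\subset U$ of positive length. Let $N_n$ be the number of atoms in $J$ whose size exceeds $\zeta_n=\epsilon_n/(\log n)^2$.

**Theorem 3.** *Let the prior be regular with index $\alpha\in[0,1)$, and let (A) and (B) hold. Let $f$ be any continuous function on $J$, and let $\delta,\delta'$ be any causes.*

*(a) There are non-random sets $\mathcal G_n$ of realizations, with $n\Pi_n(\mathcal G_n^c)\to0$ in probability, that have the following property. Each realization in $\mathcal G_n$ admits a function $z:J\to\mathbb R$, the same for all causes, such that, uniformly over $\mathcal G_n$,*
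$$\int_J\Big(\frac{\tilde h_\delta}{h^0_\delta}-1-m_\delta z\Big)^2=o(\epsilon_n^2),\qquad \frac1{\epsilon_n^{2}}\int_Jfz^2\to\frac1{12}\int_Jfb^2,\qquad \epsilon_nN_n\to\int_J\frac1b .$$

*(b) The posterior variances of $\tilde h_\delta(t)$ and $\tilde p_\delta(t)$, integrated over $J$, are $o_P(\epsilon_n^2)$. Moreover, in probability,*
$$\frac1{\epsilon_n^{2}}\int_Jf\,\Big(\frac{\hat h_\delta}{h^0_\delta}-1\Big)\Big(\frac{\hat h_{\delta'}}{h^0_{\delta'}}-1\Big)\to\frac1{12}\int_Jf\,b^2m_\delta m_{\delta'} .$$

*(c) In probability,*
$$\frac1{\epsilon_n^{2}}\int_J\big(p_n(\delta\mid t)-p^0_\delta(t)\big)^2dt\to\frac1{12}\int_Jb^2\,\big((p^0_\delta)'\big)^2 .$$

The function $z$ is a sawtooth of slope $-1$, whose teeth near $t$ have width close to $b(t)\epsilon_n$. Thus $\epsilon_n$ is both an upper and a lower bound on the contraction rate of each hazard. The matrix $(m_\delta m_{\delta'})$ in (b) has rank one, which expresses that the errors of the causes are synchronized. By Proposition 2, the theorem covers all $\sigma,\sigma_0\in[0,1)$, and the limits do not involve $\theta,\beta,\beta_0$ or $\gamma$.

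### 4.2 Credible bands

By Theorem 3(b), the spread of the posterior is of smaller order than its error.

**Corollary 4.** *In the setting of Theorem 3, consider equal-tailed credible intervals for $\tilde p_\delta(t)$ at a fixed level below one. The set of $t\in J$ for which $(p^0_\delta)'(t)\ne0$ and the interval contains $p^0_\delta(t)$ has Lebesgue measure $o_P(1)$.*

Reiß and Schmidt-Hieber (2020) found a related loss of coverage for piecewise constant priors in boundary recovery. Corollary 4 is purely asymptotic and says little about moderate sample sizes.

## 5 Dependent versus independent priors

Let $D\ge2$. An *independent prior of index $\alpha'$* makes $\tilde\mu_1,\dots,\tilde\mu_D$ independent, each being regular in dimension one with index $\alpha'$. Independent copies of an hCRM marginal have $\alpha'=\sigma\sigma_0$. Independent generalized gamma measures with jump intensity $\rho$ have $\alpha'=\sigma$.

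### 5.1 The gain in estimating the hazards

Consider the loss $\mathcal R_n=\sum_\delta\int_J(\hat h_\delta-h^0_\delta)^2\,y/h^0_\delta$, which weights errors by Fisher information. Write $\mathcal R_n^{\rm ind}$ for its value under an independent prior of index $\alpha'$.

**Corollary 5.** *In the setting of Theorem 3, in probability,*
$$\frac{\mathcal R_n^{\rm ind}}{\mathcal R_n}\to\Big(\frac{1-\alpha'}{1-\alpha}\Big)^{2/3}B_J,\qquad B_J=\frac{\int_J\sum_\delta w_\delta^{1/3}}{\int_J\big(\sum_\delta w_\delta\big)^{1/3}}\in(1,D^{2/3}] .$$
*The upper bound is attained if and only if $w_1=\dots=w_D$ on $J$.*

With matched marginals the hierarchy is therefore strictly better, even when the true hazards have unrelated shapes. Against independent generalized gamma measures the outcome can be reversed. For identical hazards, the limit then exceeds one exactly when $D(1-\sigma)>1-\sigma\sigma_0$.

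### 5.2 A faster rate for prediction curves

For proportional hazards the limit in Theorem 3(c) is zero, because the common sawtooth cancels from the ratios. Borrowing then improves the order of the error. Put
$$\bar\epsilon_n=n^{-1/3}(\log n)^{-1/6}(\log\log n)^{1/2}=o(n^{-1/3}).$$

**Theorem 6.** *Let (A) and (B) hold, and suppose that $p^0_\delta\equiv\pi_\delta$ on $U$ for every $\delta$.*

*(a) Under a regular prior with index $\alpha<1/2$,*
$$\sum_\delta\int_J\big(p_n(\delta\mid t)-\pi_\delta\big)^2dt=O_P(\bar\epsilon_n^{\,2}).$$

*(b) Under an independent prior of any index, if the $\pi_\delta$ are not all equal, there is $c>0$ such that the same quantity exceeds $c\,\epsilon_n^2$ with probability tending to one.*

Part (a) includes the gamma and inverse Gaussian hCRMs. The squared errors in (a) and (b) differ by a factor of order at least $\log n/\log\log n$, although neither prior assumes proportionality. We do not claim that $\bar\epsilon_n$ or the bound $1/2$ is sharp.

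## References

Bennett, W. R. (1948). Spectra of quantized signals. *Bell Syst. Tech. J.* 27.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2.

Castillo, I. and S. van der Pas (2021). Multiscale Bayesian survival analysis. *Ann. Statist.* 49.

Catalano, M. and C. Del Sole (2025). Hierarchical random measures without tables. arXiv:2505.02653.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

De Blasi, P., G. Peccati and I. Prünster (2009). Asymptotics for posterior hazards. *Ann. Statist.* 37.

De Giorgi, E., M. Carriero and A. Leaci (1989). Existence theorem for a minimum problem with free discontinuity set. *Arch. Ration. Mech. Anal.* 108.

Del Sole, C., A. Lijoi and I. Prünster (2026). Principled estimation and prediction with competing risks: a Bayesian nonparametric approach. arXiv:2604.26559.

Donnet, S., V. Rivoirard, J. Rousseau and C. Scricciolo (2017). Posterior concentration rates for counting processes with Aalen multiplicative intensities. *Bayesian Anal.* 12.

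Dykstra, R. L. and P. Laud (1981). A Bayesian nonparametric approach to reliability. *Ann. Statist.* 9.

Ghosh, P., A. Bhattacharya and D. Pati (2025). On quantification of borrowing of information in hierarchical Bayesian models. arXiv:2509.17301.

Last, G. and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Nguyen, X. (2016). Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. *Bernoulli* 22.

Reiß, M. and J. Schmidt-Hieber (2020). Nonparametric Bayesian analysis of the compound Poisson prior for support boundary recovery. *Ann. Statist.* 48.

Salomond, J.-B. (2014). Concentration rate and consistency of the posterior distribution for selected priors under monotonicity constraints. *Electron. J. Stat.* 8.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

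Watanabe, S. (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *J. Mach. Learn. Res.* 11.

---

# Supplementary Material

## S1 Preliminary technical lemmas

In this section the prior is regular, and (A) and (B) hold. Write $J=[t_1,t_2]$ and choose $r_0>0$ with $J^+=[t_1-r_0,t_2+r_0]\subset U$. For $0<r\le r_0$ let $J_r=(t_1-r,t_2+r]$. Constants $c,C$ and $o(\cdot)$ terms are uniform in $r$ and in the realizations considered, and $n$ is large. Set
$$\lambda=\frac{1-\alpha}3,\qquad a_n=n\epsilon_n^2=\frac{\log n}{\epsilon_n},\qquad \zeta=\zeta_n,\qquad \chi(x)=(1-x)_+,$$
and $u_\delta=\log(\tilde h_\delta/h^0_\delta)=\log\tilde g_\delta-\log g^0_\delta$. Note that $wb^3=12\lambda$.

A vector function $\boldsymbol\phi$ on an interval $I$ is identified with the function $\phi_\Delta(T)1_{\{T\in I,\Delta\ne0\}}$ of an observation. Its squared $L^2(P_0)$ norm is $\|\boldsymbol\phi\|_I^2=\sum_\delta\int_I\phi_\delta^2\,yh^0_\delta$. Let $\mathbb P_n$ be the empirical measure, $\nu_n=\mathbb P_n-P_0$, and $R_n$ the likelihood ratio with respect to the truth.

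Non-random sets $A_n$ are called *typical* if $n\Pi_n(A_n^c)\to0$ in probability. If $A_n(\eta)$ is typical for each $\eta>0$, a diagonal argument gives $\eta_n\to0$ such that $A_n(\eta_n)$ is typical.

We count atoms by $\mathcal N_v(I)=\sum_{x_j\in I}\min(|\boldsymbol s_j|/v,1)$. For $v\le1/e$ and $a\ge0$,
$$\Pi[\mathcal N_v(I)]\le C|I|\,v^{-\alpha}\log(1/v),\qquad \log\Pi\big[e^{a\mathcal N_v(I)}\big]\le e^a\,\Pi[\mathcal N_v(I)].\tag{S1}$$
The first bound follows from (R1) and (R2). The second follows from the exponential formula and $e^{ax}-1\le xe^a$ on $[0,1]$.

We also use Mecke's formula (Last and Penrose, 2017, Theorem 4.1). For a Poisson process $\Phi$ with intensity $\Lambda$ and $F\ge0$, it states that $E\sum_{x\in\Phi}F(x,\Phi\setminus\{x\})=\int E F(x,\Phi)\,\Lambda(dx)$.

**Lemma S1.** *There is $\iota_n\to0$, with $\iota_n\ge\epsilon_n$, such that $\mathcal C_n=\{\sup_{J^+}|\boldsymbol u|\le\iota_n\}$ satisfies $n\,\Pi_n[1+|\tilde{\boldsymbol g}(t_2)|^2;\mathcal C_n^c]\to0$ in probability.*

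*Proof.* We follow the scheme of Schwartz (1965), and first bound the denominator. Fix $\eta>0$, $M>t_1$ and an integer $K\ge4$. Let $x_0=n^{-2}$, $x_j=jM/K$ for $1\le j\le K$, and $x_{K+1}=M$. Let $E_n$ be the event that, for every $\delta$, the quantities
$$\tilde g_\delta(x_0)-g^0_\delta(x_1),\qquad \tilde g_\delta(x_j)-\tilde g_\delta(x_{j-1})-\{g^0_\delta(x_{j+1})-g^0_\delta(x_j)\}\quad(1\le j\le K)$$
all lie in $[K^{-2},2K^{-2}]$.

These $K+1$ conditions concern disjoint intervals. Each holds if one atom has its jump in a suitable cube of side $K^{-2}/2$ and the others add at most $K^{-2}/2$ to $|\tilde{\boldsymbol g}|$. The latter event has probability bounded below: exclude atoms above a small size and apply Markov's inequality to the rest. Mecke's formula and $\varrho>0$ give $\Pi(E_n)\ge cn^{-2}$.

On $E_n$ we have $\tilde g_\delta\ge g^0_\delta$ on $[x_0,M]$, and $\tilde g_\delta(t)\le g^0_\delta((t+2M/K)\wedge M)+4/K$ on $[0,M]$. Hence $\sum_\delta\int_0^M(\tilde h_\delta-h^0_\delta)_+\le\eta$ when $K$ is large. For $t>M$,
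$$g^0_\delta(t_1)\le\tilde g_\delta(t)\le g^0_\delta(t)+1+\tilde g_\delta(t)-\tilde g_\delta(M),$$
and the last increment is independent of $E_n$. Consider an observation that is not a failure before $x_0$. Its log-likelihood ratio, averaged over $\Pi(\cdot\mid E_n)$, is at least
$$-\eta-1_{\{T>M\}}\big\{C(1+T+T^21_{\{\kappa=0\}})+1_{\{\Delta\ne0\}}\log^+h^0_\Delta(T)\big\},$$
where $C$ does not depend on $M$. The term in braces is integrable by (A), since $T$ has an exponential tail when $\kappa=0$. A failure before $x_0$ occurs in the sample with probability $O(1/n)$. Choose $M$ large, and then $K$. By Jensen's inequality and the law of large numbers, $\Pi[R_n]\ge e^{-3\eta n}$ with probability tending to one.

Next we construct tests. Fix $\iota>0$ and a compact interval in $U$ that contains $J^+$ in its interior, with right endpoint $t_3$. The $\tilde g_\delta$ are monotone and the $\log g^0_\delta$ are uniformly continuous on this interval. So it has a finite partition with the following property: if $\sup_{J^+}|\boldsymbol u|>\iota$, then on some cell $Q$ some $u_\delta$ has constant sign and modulus above $\iota/(2D)$. Consider the bounded statistics
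$$1_{\{T\ge t_3\}}-y(t_3),\qquad 1_{\{T\in Q,\Delta=\delta\}}-\int_Q1_{\{T\ge t\}}h^0_\delta(t)\,dt .$$
Both are centered under $P_0$. Under $\tilde{\boldsymbol h}$, the second has mean $\int_Q(\tilde h_\delta-h^0_\delta)P_{\tilde h}(T\ge t)\,dt$. This is bounded away from zero if $P_{\tilde h}(T\ge t_3)\ge y(t_3)/2$. Otherwise the mean of the first is bounded away from zero.

Hoeffding's inequality now gives tests $\varphi_n$ of $P_0$ against $\{\sup_{J^+}|\boldsymbol u|>\iota\}$ with both errors at most $Ce^{-cn}$. By Fubini's theorem and $\Pi[|\tilde{\boldsymbol g}(t_2)|^2]<\infty$,
$$E_0\Big\{(1-\varphi_n)\,\Pi\big[(1+|\tilde{\boldsymbol g}(t_2)|^2)R_n;\ \sup\nolimits_{J^+}|\boldsymbol u|>\iota\big]\Big\}\le Ce^{-cn}.$$
Take $3\eta<c$, and then let $\iota$ decrease slowly. ∎

Let $\mathcal V_K$ be the class of vector functions on $J^+$ whose components have supremum norm and total variation at most $K$. Let $\mathcal V_{K,n}\subset\mathcal V_K$ consist of those whose components are within uniform distance $K\zeta$ of step functions with at most $K/\epsilon_n$ jumps. We write $\|\cdot\|$ for $\|\cdot\|_{J^+}$. Note that $n\bar\epsilon_n^{\,2}=\log\log n/\epsilon_n$.

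**Lemma S2.** *Fix $K$.*

*(i) The variable $Z_n=\sup_{\mathcal V_K}|\nu_n\boldsymbol\phi|/(\|\boldsymbol\phi\|^2+\epsilon_n^2)$ satisfies $E_0Z_n\le C(\log n)^{-1/2}$.*

*(ii) With probability tending to one, $|\nu_n\boldsymbol\phi|\le\|\boldsymbol\phi\|^2/8+C\bar\epsilon_n^{\,2}$ for all $\boldsymbol\phi\in\mathcal V_{K,n}$.*

*Proof.* (i) We use two results of van der Vaart and Wellner (1996). By their Theorem 2.7.5, uniformly bounded monotone functions have $L^2$ bracketing entropy at most $C/\varepsilon$. The same then holds for $\mathcal V_K$. By their Lemma 3.4.2, a uniformly bounded class with norms below $\varepsilon$ satisfies
$$E\sup\sqrt n\,|\nu_n\boldsymbol\phi|\le CH\Big(1+\frac{H}{\varepsilon^2\sqrt n}\Big),\qquad H=\int_0^\varepsilon\sqrt{1+\log N_{[\,]}(x)}\,dx .$$
Here $H\le C\sqrt\varepsilon$. The expected supremum of $|\nu_n\boldsymbol\phi|$ over $\|\boldsymbol\phi\|\le\epsilon_n$ is therefore at most $C\sqrt{\epsilon_n/n}=C\epsilon_n^2(\log n)^{-1/2}$. A function of larger norm is reduced to this case by multiplying it by $\epsilon_n/\|\boldsymbol\phi\|$.

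(ii) Apply Bernstein's inequality and a union bound to intervals with endpoints in $n^{-1}\mathbb Z$. By monotonicity, with probability tending to one,
$$|\nu_n(Q\times\{\delta\})|\le C\sqrt{\zeta\log n/n}=C\epsilon_n^2/\log n\tag{S2}$$
for all $\delta$ and all intervals $Q\subset J^+$ of length at most $\zeta$.

Split $J^+$ into $O(1/\zeta)$ such cells, and let $\boldsymbol\phi^\circ$ be the $P_0$-average of $\boldsymbol\phi$ over each cell and cause. On a cell, the supremum and the variation of $\boldsymbol\phi-\boldsymbol\phi^\circ$ are bounded by the variation of $\boldsymbol\phi$ there. Integration by parts and (S2) give $|\nu_n(\boldsymbol\phi-\boldsymbol\phi^\circ)|\le C\epsilon_n^2/\log n$.

Average the approximating step function in the same way and round it to $\zeta\mathbb Z$. The result $\boldsymbol\phi^\sharp$ is constant on cells, lies within $C\zeta$ of $\boldsymbol\phi^\circ$, and has at most $k=\lceil C/\epsilon_n\rceil$ jumps. Its variation is thus at most $K+Ck\zeta\le C$. Summing (S2) over the cells gives $|\nu_n(\boldsymbol\phi^\circ-\boldsymbol\phi^\sharp)|\le C\epsilon_n^2/\log n$.

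Counting the initial values and the positions, signs and sizes of the jumps, there are at most $(C/(k\zeta))^{Ck}\le\exp(Cn\bar\epsilon_n^{\,2})$ possible $\boldsymbol\phi^\sharp$. For each of them, Bernstein's inequality gives
$$P_0\big(|\nu_n\boldsymbol\phi^\sharp|>\|\boldsymbol\phi^\sharp\|^2/16+x\big)\le2e^{-cnx}.$$
A union bound and $\|\boldsymbol\phi^\sharp\|\le\|\boldsymbol\phi\|+C\zeta$ complete the proof. ∎

Let $Y_n(t)=\sum_i1_{\{T_i\ge t\}}$. The contribution of an interval $I\subset J^+$ to $\log R_n$ is
$$L_I=n\,\mathbb P_n(\boldsymbol u1_I)-\int_I(|\tilde{\boldsymbol h}|-|\boldsymbol h^0|)\,Y_n .$$
If $\sup_I|\boldsymbol u|\le1$, then $\boldsymbol u1_I\in\mathcal V_K$ for a fixed $K$, because $u_\delta$ is a difference of bounded monotone functions. For this $K$, let $\Omega_n$ be the event that
$$Z_n\le(\log n)^{-1/4},\qquad \sup|Y_n-ny|\le\sqrt{n\log n},\qquad \sum_iT_i\le n^{3/2}.$$
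Its probability tends to one, and Lemmas S3 and S4 are understood on $\Omega_n$. Since $E_0L_I=-n\sum_\delta\int_I(e^{u_\delta}-1-u_\delta)yh^0_\delta$, on $\Omega_n$ we have
$$L_I=-\big(\tfrac12+o(1)\big)\,n\|\boldsymbol u\|_I^2+o(a_n)\qquad\text{whenever }\sup\nolimits_I|\boldsymbol u|\le C\iota_n .\tag{S3}$$

Now take $I=J_r=(t_-,t_+]$, and a statistic of $\tilde{\boldsymbol\mu}$ that includes its restriction to $I^c$. Let $\Pi^\omega$ be the prior conditioned on the value of this statistic at the realization $\omega$. Let $\mathcal M(\omega)$ be the set of realizations whose $\tilde{\boldsymbol g}(t_+)$ is within $n^{-2}$ of that of $\omega$.

**Lemma S3.** *Let $A\subset\mathcal C_n$ and $\Gamma$ be measurable, possibly depending on the data. If $\Pi^\omega[e^{L_I};\mathcal M(\omega)]\ge e^{-\Gamma(\omega)}$ for all $\omega\in A$, then*
$$\Pi_n(A)\le e\,\sup_\omega\Pi^\omega\big[e^{L_I+\Gamma};A\big].$$

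*Proof.* Let $\omega\in A$, and let $\omega'\in\mathcal M(\omega)$ have the same atoms outside $I$. The two functions $\tilde{\boldsymbol g}$ agree up to $t_-$. After $t_+$ they differ by at most $n^{-2}$ and their components are bounded below. So $\log R_n-L_I$ differs between $\omega$ and $\omega'$ by at most $Cn^{-2}(n+\sum_iT_i)\le1$.

It follows that $R_n(\omega)\le e^{1+L_I(\omega)+\Gamma(\omega)}\,\Pi^\omega[R_n]$. Integrate over $A$ by first conditioning on the statistic, and divide by $\Pi[R_n]$. ∎

Put $d(r)=|\boldsymbol u(t_1-r)|+|\boldsymbol u(t_2+r)|$.

**Lemma S4.** *If the statistic is the restriction to $I^c$, the hypothesis of Lemma S3 holds on $\mathcal C_n$ with*
$$\Gamma=a_n\Big(\int_I\frac{wb^2}{8}+o(1)\Big)+Cn\,d(r)^3 .$$

*Proof.* Write $d=d(r)$. For $\omega\in\mathcal C_n$, define the target curve
$$\boldsymbol g^*(t)=\boldsymbol g^0(t)+(\tilde{\boldsymbol g}-\boldsymbol g^0)(t_-)\,\chi\Big(\frac{t-t_-}{Kd}\Big)+(\tilde{\boldsymbol g}-\boldsymbol g^0)(t_+)\,\chi\Big(\frac{t_+-t}{Kd}\Big),$$
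with $\boldsymbol g^*=\boldsymbol g^0$ if $d=0$. It agrees with $\omega$ at $t_\pm$. For a large constant $K$, its components have slopes in $[c,C]$.

Let $N=\lceil\epsilon_n^{-1}\int_I1/b\rceil$. Choose $t_-=\tau_0<\dots<\tau_N=t_+$ so that the integrals of $1/b$ over the cells $(\tau_{j-1},\tau_j]$ are equal. Each cell has length $(1+o(1))b(\tau_j)\epsilon_n$. In cell $j$ we require the following of the new realization.

1. One distinguished atom lies within $\zeta$ of the midpoint.
2. The other atoms add at most $\zeta$ to $|\tilde{\boldsymbol g}|$.
3. Every coordinate of $\tilde{\boldsymbol g}(\tau_j)-\boldsymbol g^*(\tau_j)$ has modulus at most $\zeta$, or at most $n^{-2}/D$ when $j=N$.

By (S1), all the atoms of a cell add at most $\zeta$ with probability at least $1-C\epsilon_n\zeta^{-\alpha}\log n$, which tends to one. Given the earlier cells and the other atoms, requirement 3 confines the distinguished jump to a cube of side $2\zeta$ when $j<N$. The coordinates of this cube are of order $\epsilon_n$, so the distinguished atom is unique. By Mecke's formula and (R3), the conditional probability of the three requirements is at least
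$$c\,\zeta^{D+1}\epsilon_n^{-D-\alpha}(\log n)^{-p}=n^{-\lambda+o(1)}.$$
The last cell costs a further factor of at most $n^{2D}$. The resulting event is contained in $\mathcal M(\omega)$ and has log-probability at least $-a_n(\int_I\lambda/b+o(1))$.

Consider a cell on which $\boldsymbol g^*=\boldsymbol g^0$, and let $\tau(t)$ be the grid point nearest to $t$. The new realization has $u_\delta(t)=m_\delta(\tau_j)(\tau(t)-t)+o(\epsilon_n)$, except within $\zeta$ of the midpoint, where $u_\delta=O(\epsilon_n)$. The remaining cells have total length $O(d+\epsilon_n)$, and $|\boldsymbol u|=O(d+\epsilon_n)$ on them. Hence the new realization satisfies
$$\|\boldsymbol u\|_I^2\le\epsilon_n^2\Big(\int_I\frac{wb^2}{12}+o(1)\Big)+Cd^3 .$$
The claim follows from (S3) and $wb^2/24+\lambda/b=wb^2/8$. ∎

Define the energy of a realization on $I$ by
$$\mathcal E(I)=\frac{\|\boldsymbol u\|_I^2}{2\epsilon_n^2}+\lambda\epsilon_n\mathcal N_\zeta(I).$$

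**Lemma S5.** *For some $\eta_n\to0$ and some constant $C$, the following sets are typical:*
$$\mathcal G_n=\mathcal C_n\cap\Big\{\mathcal E(J)\le\int_J\frac{wb^2}8+\eta_n,\quad \|\boldsymbol u\|_{J_{r_0/2}}\le C\epsilon_n\Big\}.$$

*Proof.* Fix $\eta\in(0,1)$ and put $\lambda_n=\lambda\log n-3\log\log n$. By (S1), $\log\Pi[e^{\lambda_n\mathcal N_\zeta(I)}]\le Cn^{1/3}=o(a_n)$. Apply Lemmas S3 and S4 to
$$A=\mathcal C_n\cap\{L_I+\Gamma\le\lambda_n\mathcal N_\zeta(I)-\eta a_n\}.$$
This gives $\Pi_n(A)\le e^{-\eta a_n/2}$. By (S3), the realizations in $\mathcal C_n\setminus A$ satisfy
$$\mathcal E(J_r)\le\int_{J_r}\frac{wb^2}8+2\eta+C\,\frac{d(r)^3}{\epsilon_n^2},\tag{S4}$$
with $C$ independent of $\eta$. Integrate the probability bound over $r$ and use Markov's inequality. It follows that typically (S4) holds for all $r\in(0,r_0]$ outside a set of measure $1/n$. Fix such a realization in $\mathcal C_n$, and call these values of $r$ good.

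It remains to remove the boundary term. The function $F(r)=\|\boldsymbol u\|^2_{J_r}$ is Lipschitz, and $F'(r)\ge c\,d(r)^2$ almost everywhere. By (S4), there is a constant $M$ such that $F\le M\epsilon_n^2+C(F')^{3/2}$ at almost every good $r$.

Suppose that $F(r_0/2)>M\epsilon_n^2$. Then $(F-M\epsilon_n^2)^{1/3}$ is non-decreasing on $[r_0/2,r_0]$, with derivative at least $c$ at almost every good $r$. This forces $F(r_0)\ge c$, which contradicts $F(r_0)\le C\iota_n^2$. Hence $F(r_0/2)\le M\epsilon_n^2$.

In particular $\int_0^{\sqrt{\epsilon_n}}d(r)^2dr\le C\epsilon_n^2$. So some good $r\le\sqrt{\epsilon_n}$ has $d(r)^3\le C\epsilon_n^{9/4}$. For this $r$, (S4) gives $\mathcal E(J)\le\int_Jwb^2/8+3\eta$. Finally, let $\eta$ decrease slowly. ∎

## S2 Proofs

**Proof of Proposition 2.** Let $q_\tau$ be the density with Laplace transform $\exp\{-\tau\int(1-e^{-xs})\rho(ds)\}$. A root atom of mass $\tau$ receives $D$ independent masses with density $q_\tau$. By the marking theorem, as in Theorem 2.3 of Catalano and Del Sole (2025),
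$$\varrho(\boldsymbol s)=\theta\int\prod_\delta q_\tau(s_\delta)\,\rho_0(d\tau).$$
The size has intensity $\theta\int q_{D\tau}(v)\rho_0(d\tau)$. Condition (R1) holds because $q_\tau>0$, $\rho_0$ is infinite and $\int(\tau+\tau^2)\rho_0(d\tau)<\infty$.

Let $\sigma>0$. Then
$$q_\tau(s)=e^{\tau\beta^\sigma/\sigma-\beta s}\,\tau^{-1/\sigma}f_\sigma(s\tau^{-1/\sigma}),$$
where $f_\sigma$ is the stable density with Laplace transform $e^{-x^\sigma/\sigma}$, which is positive and continuous on $(0,\infty)$. For $\tau\in[v^\sigma,2v^\sigma]$ we have $q_\tau\ge c_K/v$ on $[v/K,Kv]$. This range of $\tau$ has $\rho_0$-mass at least $cv^{-\alpha}$, which gives (R3).

The substitution $x=v(D\tau)^{-1/\sigma}$ bounds the intensity of the size, for $v\le1$, by
$$Cv^{-1-\alpha}\int_0^\infty e^{Cx^{-\sigma}}x^\alpha f_\sigma(x)\,dx .$$
The integral converges at infinity because $\alpha<\sigma$. It converges at zero because of the Chernoff bound $\int_0^xf_\sigma\le\exp(-cx^{-\sigma/(1-\sigma)})$. This gives (R2).

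Let $\sigma=0$. Then $q_\tau$ is the gamma density with shape $\tau$ and rate $\beta$. For $1\le\tau\log(1/v)\le2$, it is at least $c_K/(v\log(1/v))$ on $[v/K,Kv]$. This range of $\tau$ has $\rho_0$-mass at least $c$, which gives (R3) with $p=D$. Finally, $q_{D\tau}(v)\le C\tau/v$ for $v\le1$, which gives (R2). ∎

**Proof of Theorem 3(a).** Take $\mathcal G_n$ from Lemma S5 and fix a realization in it. Then $\mathcal N_\zeta(J)\le C/\epsilon_n$. So the atoms in $J$ of size at most $\zeta$ have total size at most $C/(\log n)^2$.

Let $\eta_n'$ be the sum of $(\log n)^{-2}$ and the modulus of continuity of $\boldsymbol m$ on $J$ at $\sqrt{\epsilon_n}$. Choose $K_n\to\infty$ with $K_n^2\eta_n'\to0$. Cut $J$ at the $N_n$ larger atoms and at a grid of mesh $K_n\epsilon_n$. This produces $N'=N_n+o(1/\epsilon_n)$ cells.

For a cell $Q$ with midpoint $x_Q$ and length $|Q|=\ell_Q\epsilon_n$, define on $Q$
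$$z(t)=x_Q-t,\qquad \boldsymbol v(t)=\boldsymbol u(t)-\boldsymbol m(x_Q)z(t).$$
Inside $Q$, the function $\boldsymbol v$ varies only through the small atoms and the variation of $\boldsymbol m$. Its oscillations $O_Q$ therefore satisfy $\sum_QO_Q\le C\eta_n'$. Since $\int_Qz=0$,
$$\sum_Q\Big|\int_Qz\,v_\delta\Big|\le\sum_Q|Q|^2O_Q=o(\epsilon_n^2).$$

Freezing the weights $yh^0_\delta$ at the midpoints changes $\|\boldsymbol u\|_J^2$ by a factor $1+o(1)$. Expand the square, and use $\int_Qz^2=|Q|^3/12$ and $\mathcal N_\zeta(J)\ge N_n$. This gives
$$\mathcal E(J)\ge\sum_Q|Q|\Big\{\frac{w(x_Q)\ell_Q^2}{24}+\frac\lambda{\ell_Q}\Big\}+\frac c{\epsilon_n^{2}}\int_J|\boldsymbol v|^2-o(1).$$
Because $wb^3=12\lambda$, we have the identity
$$\frac{w\ell^2}{24}+\frac\lambda\ell=\frac{wb^2}8+\frac{w\,(\ell-b)^2(\ell+2b)}{24\,\ell}.$$
Comparison with the upper bound defining $\mathcal G_n$ yields
$$\int_J|\boldsymbol v|^2=o(\epsilon_n^2),\qquad \sum_Q|Q|\,\big(\ell_Q-b(x_Q)\big)^2\big(1+\ell_Q^{-1}\big)=o(1).\tag{S5}$$

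We know that $\sum_Q|Q|/\ell_Q=\epsilon_nN'=O(1)$. The Cauchy–Schwarz inequality and (S5) therefore give
$$\sum_Q|Q|\,\big|\ell_Q^2-b(x_Q)^2\big|\to0,\qquad \sum_Q|Q|\,\big|\ell_Q^{-1}-b(x_Q)^{-1}\big|\to0 .$$
These imply the second and third limits in (a). The first follows from (S5), the continuity of $\boldsymbol m$, and $e^{u_\delta}-1=u_\delta(1+O(\iota_n))$.

We record two further consequences. For continuous $f$ and any $\eta>0$,
$$\sup_{t\in J}\Big|\int_{t_1}^tfu_\delta\Big|=o(\epsilon_n),\qquad \mathrm{Leb}\{t\in J:|z(t)|\le\eta\epsilon_n\}\le2\eta\epsilon_nN'\le C\eta.\tag{S6}$$
For the first, use (S5), the fact that $z$ integrates to zero over each cell, and the bound $O(K_n^2\epsilon_n^2)$ for an incomplete cell. ∎

**Proof of Theorem 3(b).** Let $\mathcal J=J\times\{1,\dots,D\}$. For a realization in $\mathcal G_n$ and $x=(t,\delta)\in\mathcal J$, set
$$\xi(x)=u_\delta(t)-\int_{t_1}^t(|\tilde{\boldsymbol h}|-|\boldsymbol h^0|),\qquad \bar\xi=P_0(\xi\mid\mathcal J),\qquad \phi=(\xi-\bar\xi)1_{\mathcal J}.$$
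We have $\tilde h_\delta-h^0_\delta=h^0_\delta u_\delta+O(u_\delta^2)$. By (S6), both the integral in $\xi$ and the mean $\bar\xi$ are uniformly $o(\epsilon_n)$. Moreover $P_0\phi=0$, $\|\phi\|=O(\epsilon_n)$, and $\phi\in\mathcal V_K$ for a fixed $K$.

Let $\Pi^*_k$ be the posterior from $k$ observations under the prior $\Pi(\cdot\mid\mathcal G_n)$. Exchangeability and Lemma S2(i) give
$$E_0\,\Pi^*_{n+1}[\phi(X_{n+1})]=E_0\,\Pi^*_{n+1}[\nu_{n+1}\phi]\le C\epsilon_n^2\,E_0Z_{n+1}=o(\epsilon_n^2).\tag{S7}$$

Let $\Pi_n^\dagger$ be $\Pi^*_n$ reweighted by $\tilde S(t_1)$ and normalized. If $X_{n+1}=x\in\mathcal J$, then $\Pi^*_{n+1}$ is $\Pi_n^\dagger$ reweighted by $e^{\xi(x)}$. With moments taken under $\Pi_n^\dagger$,
$$\Pi^*_{n+1}[\phi(x)]=\Pi_n^\dagger[\phi(x)]+\frac{\mathrm{Cov}\big(\xi(x)-\bar\xi,\,e^{\xi(x)}\big)}{\Pi_n^\dagger[e^{\xi(x)}]}\ \ge\ \Pi_n^\dagger[\phi(x)]+\tfrac12\mathrm{Var}\,\xi(x)-4\,\mathrm{Var}\,\bar\xi .$$
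The inequality uses $\sup|\xi|\to0$ and the Cauchy–Schwarz inequality. Integrate over $\mathcal J$ against $P_0$. The first term on the right vanishes and the last is $o(\epsilon_n^2)$. By (S7),
$$E_0\int_{\mathcal J}\mathrm{Var}\,\xi(x)\,P_0(dx)=o(\epsilon_n^2).$$

On $\mathcal C_n$ we have $\tilde S(t_1)\ge\exp(-t_1|\tilde{\boldsymbol g}(t_1)|)\ge c$. So variances under $\Pi^*_n$ are at most a constant times those under $\Pi^\dagger_n$. Hence the $\Pi_n^*$-variance of $u_\delta(t)$, integrated over $J$, is $o_P(\epsilon_n^2)$. On $\mathcal C_n$, both $\tilde h_\delta(t)$ and $\tilde p_\delta(t)$ are Lipschitz functions of $\boldsymbol u(t)$, so the same holds for them.

By Lemmas S1 and S5, $\Pi_n[1+|\tilde{\boldsymbol g}(t_2)|^2;\mathcal G_n^c]=o_P(1/n)$. The variance bounds therefore carry over from $\Pi^*_n$ to $\Pi_n$. Consequently, some realization in $\mathcal G_n$ has $\tilde{\boldsymbol h}$ within $o_P(\epsilon_n)$ of $\hat{\boldsymbol h}$ in $L^2(J)$. The stated limit follows from (a). ∎

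**Proof of Theorem 3(c).** By (1), $p_n(\delta\mid t)$ is the posterior mean of $\tilde p_\delta(t)$ with weight $|\tilde{\boldsymbol h}(t)|\tilde S(t)$. By Lemma S1, with probability tending to one, this weight has posterior mean at least $c$ and second moment at most $C$, uniformly on $J$. By the Cauchy–Schwarz inequality,
$$\big(p_n(\delta\mid t)-a\big)^2\le C\,\Pi_n\big[(\tilde p_\delta(t)-a)^2\big]\qquad\text{for all }t\in J,\ a\in\mathbb R.\tag{S8}$$
Take $a=\Pi_n[\tilde p_\delta(t)]$ and use (b). It follows that some realization in $\mathcal G_n$ has $\tilde p_\delta$ within $o_P(\epsilon_n)$ of $p_n(\delta\mid\cdot)$ in $L^2(J)$.

On $\mathcal G_n$,
$$\tilde p_\delta-p^0_\delta=p^0_\delta\Big(u_\delta-\sum_{\delta'}p^0_{\delta'}u_{\delta'}\Big)+O(|\boldsymbol u|^2).$$
Since $p^0_\delta(m_\delta-\sum_{\delta'}p^0_{\delta'}m_{\delta'})=(p^0_\delta)'$, part (a) gives
$$\int_J\big(\tilde p_\delta-p^0_\delta-(p^0_\delta)'z\big)^2=o(\epsilon_n^2).\tag{S9}$$
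The claim follows from the second limit in (a). ∎

**Proof of Corollary 4.** Let $H_n\subset J$ be the set of covered times. By Chebyshev's inequality, the credible interval lies within a constant number of posterior standard deviations of the posterior mean. Theorem 3(b) then gives $\Pi_n[\int_{H_n}(\tilde p_\delta-p^0_\delta)^2]=o_P(\epsilon_n^2)$.

By (S9), some realization in $\mathcal G_n$ satisfies $\int_{H_n}((p^0_\delta)'z)^2=o_P(\epsilon_n^2)$. By (S6), the set $H_n\cap\{|(p^0_\delta)'|>\eta\}$ has measure at most $C\eta+o_P(1)$. Let $\eta\downarrow0$. ∎

**Proof of Corollary 5.** Under an independent prior, the posterior factorizes over the causes. Factor $\delta$ is the posterior of the model with $D=1$, in which the other causes act as independent censoring. Assumptions (A) and (B) hold for this model with the same $y$. Theorem 3(b) gives
$$\frac{\mathcal R_n}{\epsilon_n^2}\to\frac{\{4(1-\alpha)\}^{2/3}}{12}\int_Jw^{1/3},\qquad \frac{\mathcal R_n^{\rm ind}}{\epsilon_n^2}\to\frac{\{4(1-\alpha')\}^{2/3}}{12}\int_J\sum_\delta w_\delta^{1/3}.$$
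The bounds on $B_J$ and the case of equality follow from the strict subadditivity and strict concavity of $x\mapsto x^{1/3}$. ∎

**Proof of Theorem 6(a).** We compare each realization with others that have the same all-cause hazard but divide it differently among the causes.

*Step 1: few atoms matter.* Let $\zeta'=\epsilon_n\zeta$. As $\alpha<1/2$, there is $\lambda'>0$ with $\lambda'+2\alpha/3<1/3$. By (S1), $\log\Pi[n^{\lambda'\mathcal N_{\zeta'}(I)}]=o(a_n)$.

Repeat the argument leading to (S4), with $\lambda'\mathcal N_{\zeta'}(I)\log n$ in place of $\lambda_n\mathcal N_\zeta(I)$. It shows that typically
$$\epsilon_n\mathcal N_{\zeta'}(J_r)\le C+Cd(r)^3/\epsilon_n^2$$
for all $r$ outside a set of measure $1/n$. On $\mathcal G_n$ we also have $\int_0^{r_0/2}d(r)^2dr\le C\epsilon_n^2$. For a large constant $K$, define
$$A_r=\mathcal C_n\cap\big\{d(r)\le K\epsilon_n,\ \ \|\boldsymbol u\|_{J_r}\le K\epsilon_n,\ \ \mathcal N_{\zeta'}(J_r)\le K/\epsilon_n\big\}.$$
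Then a realization typically belongs to $A_r$ for a set of $r$ of measure at least $r_0/4$.

Fix $r$ and $I=J_r=(t_-,t_+]$. Call an atom in $I$ *visible* if its size exceeds $\zeta'$. On $A_r$ there are $k\le K/\epsilon_n$ visible atoms, each of size $O(\iota_n)$. The other atoms in $I$ have total size at most $K\zeta$.

*Step 2: conditioning.* Let $\Pi^\omega$ condition on everything except the proportions $\boldsymbol s_j/|\boldsymbol s_j|$ of the visible atoms. This fixes $|\tilde{\boldsymbol g}|$, and the proportions are independent. Let $\omega\in A_r$. By (R2) and (R3), each proportion has density at least $c(\log n)^{-p}$ on a fixed Euclidean ball of radius $2c_0$ around $\boldsymbol\pi$ in the open simplex.

Put $\phi_\delta=1_I\log(\tilde p_\delta/\pi_\delta)$. Then $L_I=L^{\rm tot}+n\,\mathbb P_n\boldsymbol\phi$, where $L^{\rm tot}$ depends only on $|\tilde{\boldsymbol g}|$. The ratios $\tilde p_\delta$ change only at atoms. So $\boldsymbol\phi\in\mathcal V_{K',n}$ for a fixed $K'$, whatever the proportions.

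By proportionality, $P_0(e^{\boldsymbol\phi}-1)=0$. Hence $P_0\boldsymbol\phi=-(\frac12+o(1))\|\boldsymbol\phi\|^2$ whenever $\sup|\boldsymbol\phi|\le C\iota_n$. On the event of Lemma S2(ii), such $\boldsymbol\phi$ satisfy
$$-\|\boldsymbol\phi\|^2-C\bar\epsilon_n^{\,2}\ \le\ \mathbb P_n\boldsymbol\phi\ \le\ -\tfrac14\|\boldsymbol\phi\|^2+C\bar\epsilon_n^{\,2}.\tag{S10}$$

*Step 3: choosing the proportions.* Let $x_1<\dots<x_k$ be the visible atoms of $\omega\in A_r$, and let $G_j$ be the jump of $|\tilde{\boldsymbol g}|$ at $x_j$. Put $M_j=G_1+\dots+G_j$, with $M_0=0$, and $M(t)=\sum_{x_j\le t}G_j$. Since $c\le M_k\le C$, the largest jump $G_{j^*}$ is at least $c\epsilon_n$.

The discrepancy $\boldsymbol W=\tilde{\boldsymbol g}-\boldsymbol\pi|\tilde{\boldsymbol g}|$ has coordinates summing to zero. For $\omega$ it is $O(\epsilon_n)$ at $t_\pm$. Using these two values, define
$$\boldsymbol W^*(x)=\boldsymbol W(t_-)\,\chi\Big(\frac x{K''\epsilon_n}\Big)+\boldsymbol W(t_+)\,\chi\Big(\frac{M_k-x}{K''\epsilon_n}\Big),\qquad \boldsymbol\xi_j=\frac{\boldsymbol W^*(M_j)-\boldsymbol W^*(M_{j-1})}{G_j}.$$
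For a large constant $K''$ we have $|\boldsymbol\xi_j|_2\le c_0$, where $|\cdot|_2$ is the Euclidean norm.

Write the new proportions as $\boldsymbol\pi+\boldsymbol\xi_j+\boldsymbol\vartheta_j$. For $j\ne j^*$, in increasing order, require
$$|\boldsymbol\vartheta_j|_2\le c_0,\qquad \Big|\sum_{i\le j,\ i\ne j^*}G_i\boldsymbol\vartheta_i\Big|_2\le\zeta .$$
Given the earlier choices, the second condition describes a ball of radius $\zeta/G_j$ that contains the origin. The admissible set thus contains a ball of radius $\min(c_0,\zeta/G_j)/2$.

Finally, require $\boldsymbol\vartheta_{j^*}$ to lie within $n^{-2}$ of the value that restores the $\boldsymbol W(t_+)$ of $\omega$. That value is $O(\zeta/\epsilon_n)=o(1)$. The resulting event is contained in $\mathcal M(\omega)$. Its log-probability under $\Pi^\omega$ is at least
$$-C\log n-C\sum_{j=1}^k\big\{\log\log n+\log(1+G_j/\zeta)\big\}\ \ge\ -Cn\bar\epsilon_n^{\,2},$$
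because $\log(1+G_j/\zeta)\le2\log\log n+G_j/\epsilon_n$.

On this event the new discrepancy is $\boldsymbol W^*(M(t))+O(\zeta)$. It is $O(\epsilon_n)$ throughout $I$. It is $O(\zeta)$ outside the two end stretches where $M(t)<K''\epsilon_n$ or $M(t)>M_k-K''\epsilon_n$.

These stretches are short. On the first, each $\log\tilde g_\delta$ of $\omega$ grows by $O(\epsilon_n)$, while $\log g^0_\delta$ grows at least linearly. Thus $\omega$ has $|\boldsymbol u(t)|\ge c(t-t_-)-C\epsilon_n$ there. As $\|\boldsymbol u\|_I\le K\epsilon_n$, the stretch has length $O(\epsilon_n^{2/3})$. The same argument applies at $t_+$. The new realization therefore satisfies
$$\|\boldsymbol\phi\|^2\le C\big(\zeta^2+\epsilon_n^{8/3}\big)=o(\bar\epsilon_n^{\,2}).$$

*Step 4: conclusion.* By Step 3 and the lower bound in (S10), Lemma S3 applies on $A_r$ with $\Gamma=-L^{\rm tot}+Cn\bar\epsilon_n^{\,2}$. By the upper bound in (S10), for a large constant $C'$,
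$$\Pi_n\big(A_r\cap\{\|\boldsymbol\phi\|^2>C'\bar\epsilon_n^{\,2}\}\big)\le e^{-n\bar\epsilon_n^{2}}$$
uniformly in $r$, with probability tending to one.

Integrate over $r$ and use Step 1. It follows that typically $\int_J|\tilde{\boldsymbol p}-\boldsymbol\pi|^2\le C\bar\epsilon_n^{\,2}$. This integral is bounded, so its posterior mean is at most $C\bar\epsilon_n^{\,2}+o_P(1/n)$. Now apply (S8) with $a=\pi_\delta$. ∎

**Proof of Theorem 6(b).** Say $\pi_1\ne\pi_2$. Put $\check h_\delta=\Pi_n[\tilde h_\delta\tilde S]/\Pi_n[\tilde S]$, so that $p_n(\delta\mid\cdot)=\check h_\delta/|\check{\boldsymbol h}|$.

Apply Lemma S1 to each factor of the posterior, as in the proof of Corollary 5. With probability tending to one, $\Pi_n[\tilde S]\ge c$ and $|\check{\boldsymbol h}|\le C$ on $J$. In particular, $|\check h_\delta-\hat h_\delta|$ is at most a constant times the posterior standard deviation of $\tilde h_\delta$.

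Let $e_\delta=\check h_\delta/h^0_\delta-1$. Under proportionality the $m_\delta$ coincide and $w_\delta=\pi_\delta w$. Theorem 3(b) with $D=1$ gives, in probability,
$$\epsilon_n^{-1}\|e_\delta\|_{L^2(J)}\to c_*\pi_\delta^{-1/3},$$
where $c_*>0$ does not depend on $\delta$. By the triangle inequality, $\|e_1-e_2\|_{L^2(J)}\ge c\epsilon_n$ with probability tending to one. The claim follows from the identity
$$\frac{p_n(1\mid\cdot)-\pi_1}{\pi_1}-\frac{p_n(2\mid\cdot)-\pi_2}{\pi_2}=(e_1-e_2)\,\frac{|\boldsymbol h^0|}{|\check{\boldsymbol h}|}.\qquad ∎$$
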